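\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts}
\usepackage{algorithm2e}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Exponential convergence of Boolean-weight optimization:
a corrected rate and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Boolean-weight optimization: a corrected rate and a short proof}
\institute{}
\maketitle

\begin{abstract}
The Boolean readout of a hardware reservoir can be trained by flipping one
random weight at a time and keeping the flips that lower the error. The main
theorem of Andreoli, Chr\'etien, Porte and Brunner states that each epoch
contracts the expected excess error by an explicit factor. We show that the
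theorem is false with the factor as printed, so it cannot be proved in that
form. We then prove the same inequality with a corrected factor, for every
reservoir, target and initialization, without their assumptions on the
trajectory. The proof expands one square and takes one expectation. The
corrected factor is attained in examples. The same lines give a learning time
linear in the number of neurons, for every task, down to an explicit error
floor. Without a floor, linear scaling fails in general.
\end{abstract}

\section{Introduction}

A neural network built in analog hardware gives easy access to its output, but
rarely to its internal state or to a gradient. Coordinate Descent (CD) suits
this situation, since it only has to compare the error before and after a
change of one weight. It has been used to train the Boolean readout of a
photonic reservoir \cite{Bueno2018,Andreoli2020}. The measured error decayed
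roughly exponentially, in a time roughly proportional to the number of neurons.

Andreoli, Chr\'etien, Porte and Brunner \cite{ACPB} proposed a general
explanation. Their Theorem~4.1 bounds the expected excess error after an epoch
by an explicit multiple of its value before that epoch. The argument combines a
smoothness bound, a rounded gradient step, a rounding margin and an artificial
strong convexity.

Here, we give a much shorter argument that needs none of these devices. It does
not yield the factor printed in \cite{ACPB}, and no argument can: that factor
equals zero for every nontrivial problem with at least two neurons
(Proposition~\ref{false}). We therefore keep the algorithm and the inequality,
and replace the factor (Theorem~\ref{main}). The idea is that the gains of the
improving flips add up to at least the excess error, minus a constant that
depends on the reservoir alone. Appendix~\ref{app:main} contains the entire
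proof. The other appendices treat counterexamples, sharpness and two variants.

\section{Boolean evolutionary learning}

A reservoir of $N$ neurons is observed at $T$ instants. A detector adds the
intensities of the neurons whose readout weight $w_i\in\{0,1\}$ equals one, and
the sum should follow a target signal. In each epoch, one weight is selected
and inverted, and the squared error is measured. The inversion is undone unless
the error has strictly decreased.

Two selection rules are considered in \cite{ACPB}. The Markovian rule draws the
weight uniformly, while the greedy rule favours weights that have not been
tried recently. The reported learning times grow like $N^{0.94}$ and
$N^{0.96}$, respectively. We allow the selection to depend on the past in any
way. As in the analysis of \cite{ACPB}, errors are measured without noise.

\section{Random Coordinate Descent methods}

For continuous variables, Nesterov \cite{Nesterov} established global rates for
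random CD. Karimi, Nutini and Schmidt \cite{KNS} showed that such rates follow
quickly from Polyak's inequality, which bounds the excess error by the squared
gradient. For evolutionary algorithms, the corresponding idea is to find a
family of local moves whose gains together cover the excess error. This is the
method of Neumann and Wegener \cite{NW}, developed into multiplicative drift
analysis by Doerr, Johannsen and Winzen \cite{DJW}. Our probabilistic step is
an instance of it.

Our algebraic step is a quantitative form of the sufficient optimality
condition of Beck and Teboulle \cite{BT} for binary quadratic problems. The
underlying shift by the smallest eigenvalue goes back to Hammer and Rubin
\cite{HR}. Papp \cite{Papp} constructed binary quadratic problems on which
local search from a prescribed start needs exponentially many flips. Error
floors also occur for gradient descent with stochastic rounding; see Kim and
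Park \cite{KP}.

Apart from \cite{ACPB}, the closest work is that of Yuan, Shen and Zheng
\cite{YSZ}, who use a rounding margin and added strong convexity to analyse a
proximal block method. We know of no other proof or correction of the theorem
of \cite{ACPB}. The proofs in our appendices invoke none of these papers.

\section{Analysis of the algorithm}

Let $\cE\in\mathbb R^{T\times N}$ be the matrix of intensities, with columns
$\cE_1,\dots,\cE_N$, and let $\cT\in\mathbb R^T$ be the target. In the variable
$x=2w-\one$, where $\one=(1,\dots,1)^t$, the error is
\[
 \Phi(x)=\bigl\Vert \cT-\tfrac12\cE(\one+x)\bigr\Vert^2,
 \qquad x\in\{-1,1\}^N,
\]
with the Euclidean norm. Write $\Phi^*$ for its minimum over the cube, and
$\lambda$ and $\mu\ge0$ for the largest and smallest eigenvalues of $\cE^t\cE$.
We exclude the trivial case in which $\Phi$ is constant on the cube.

\begin{defi}
Let $x^{[i]}$ be $x$ with coordinate $i$ flipped. The gain of this flip and the
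total gain available at $x$ are
\[
 \delta_i(x)=\Phi(x)-\Phi(x^{[i]}),\qquad
 G(x)=\sum_{i=1}^N\max\{\delta_i(x),0\}.
\]
Thus $x$ is a local coordinatewise minimiser exactly when $G(x)=0$.
\end{defi}

\subsection{The main algorithm}

In Algorithm~\ref{alg}, $\pi^{(k+1)}$ is the law of the next coordinate given
the past.

\begin{algorithm}
\SetAlgoLined
Draw $x^{(0)}$ from any distribution on $\{-1,1\}^N$\;
\For{$k=0,1,2,\dots$}{
  Draw $i$ according to $\pi^{(k+1)}$\;
  \eIf{$\delta_i(x^{(k)})>0$}{$x^{(k+1)}=(x^{(k)})^{[i]}$\;}
  {$x^{(k+1)}=x^{(k)}$\;}
}
\caption{Boolean Coordinate Descent}
\label{alg}
\end{algorithm}

This is the algorithm of \cite{ACPB}, with the sequence continued as a constant
once it reaches a local minimiser. The cube is finite and every accepted flip
lowers $\Phi$, so every trajectory is eventually constant. We denote its limit
by $\bar x$. The limit may be random, and expectations are taken over the whole
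run.

\subsection{The printed rate}

Let $\Pi$ round each coordinate to a nearest element of $\{-1,1\}$, let
$u(x)=x-\nabla\Phi(x)/\lambda$, and write
$\Vert z\Vert_\pi^2=\sum_i\pi_iz_i^2$. The margin defined in \cite{ACPB} is
\begin{equation}\label{kappa}
 \kappa=1-\max_{x,\ x'\ne\Pi(x),\ \pi}
 \frac{\Vert\Pi(u(x))-u(x)\Vert_\pi}{\Vert x'-u(x)\Vert_\pi}.
\end{equation}
Here $x$ and $x'$ are binary, $\pi$ is a probability vector, and we omit
quotients $0/0$. Theorem~4.1 of \cite{ACPB} assumes that the iterates converge
to $\bar x$ and that $x^{(k)}\ne\bar x$ for $1\le k\le K$. It asserts that
\begin{equation}\label{contraction}
 \E\bigl[\Phi(x^{(k+1)})-\Phi(\bar x)\bigr]\le
 \rho\;\E\bigl[\Phi(x^{(k)})-\Phi(\bar x)\bigr]
\end{equation}
with $\rho$ equal to
\[
 \rho_{\rm A}=\kappa\Bigl(1-\Vert\pi^{(k+1)}\Vert_\infty
 \frac{\lambda(1-\kappa)}{\eta}\Bigl(\frac{\eta}{2N}-1\Bigr)\Bigr).
\]
The strong convexity parameter $\eta$ comes from adding
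$\frac\eta2\Vert x\Vert^2$ to $\Phi$, and is later taken large. For uniform
selection and $\lambda$ of order $N$, it is inferred that order
$N\log(1/\epsilon)$ epochs give relative accuracy $\epsilon$.

\begin{prop}\label{false}
\begin{enumerate}
\item[(a)] Whenever $N\ge2$, we have $\kappa=0$ and hence $\rho_{\rm A}=0$.
\item[(b)] For every $N\ge3$, there is a nonnegative $\cE$ and a run satisfying
the above assumptions for which Eq.~\eqref{contraction} fails with
$\rho=\rho_{\rm A}$. This remains so if $\kappa$ is replaced by any fixed
number in $[0,1)$ and $\eta\ge4N$.
\item[(c)] For every $N\ge2$, there is a problem with nonnegative $\cE$,
$N\le\lambda\le8N$ and a single local minimiser such that, for a uniform start
and uniform selection,
\[
 \E\bigl[\Phi(x^{(k)})-\Phi(\bar x)\bigr]>
 \frac1{4N}\,\E\bigl[\Phi(x^{(0)})-\Phi(\bar x)\bigr]
 \qquad\text{for all }k\le N^2/2 .
\]
\end{enumerate}
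\end{prop}

By (b), the failure is more than a misprint in Eq.~\eqref{kappa}. By (c), the
scaling law also needs a qualification, since it predicts order $N\log N$
epochs for $\epsilon=1/(4N)$.

\subsection{Main result}

Define
\[
 R=\sum_{i=1}^N\bigl(\Vert\cE_i\Vert^2-\mu\bigr),\qquad
 \gamma=\min\{G(x):\ x\in\{-1,1\}^N,\ G(x)>0\}.
\]
Since $\mu\le\Vert\cE_i\Vert^2\le\lambda$, every term of $R$ is nonnegative and
$R\le N(\lambda-\mu)$. The number $\gamma$ takes over the role of the margin.
Like $\kappa$, it is an extremum over the cube, but it is always positive.

Let $p_k\in[0,1]$ be a constant such that, almost surely,
$\pi_i^{(k+1)}\ge p_k$ for every $i$ with $\delta_i(x^{(k)})>0$. For a
deterministic law one may take $p_k=\min_i\pi_i^{(k+1)}$, which is $1/N$ for
uniform selection.

\begin{theo}\label{main}
For every $\cE$, every $\cT$, every initial distribution and every $k\ge0$,
Algorithm~\ref{alg} satisfies Eq.~\eqref{contraction} with
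\begin{equation}\label{rho}
 \rho=1-p_k\,\frac{\gamma}{\gamma+R}.
\end{equation}
Moreover,
\begin{equation}\label{floor}
 \E\bigl[\Phi(x^{(k+1)})-\Phi^*-R\bigr]\le
 (1-p_k)\;\E\bigl[\Phi(x^{(k)})-\Phi^*-R\bigr].
\end{equation}
\end{theo}

Scaling laws follow by iteration. If $p_k=\tau/N^\alpha>0$ for all $k$, then
Eq.~\eqref{rho} gives relative accuracy $\epsilon$ after
\[
 K\ge\frac{N^\alpha}{\tau}\Bigl(1+\frac R\gamma\Bigr)\log\frac1\epsilon
\]
epochs. Equation~\eqref{floor} involves no margin. For uniform selection it
gives
\begin{equation}\label{scaling}
 \E\bigl[\Phi(x^{(K)})-\Phi^*\bigr]\le
 R+e^{-K/N}\,\E\bigl[\Phi(x^{(0)})-\Phi^*\bigr].
\end{equation}
So the error approaches the \emph{global} optimum, up to the floor $R$, with a
time constant of at most $N$ epochs, whatever the target. For example, suppose
that the intensities lie in $[0,1]$ and the target values in $[0,N]$. Then
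$R\le NT$ and $\Phi\le N^2T$. The mean square error of the output, rescaled to
$[0,1]$, is $\Phi/(N^2T)$, and
\[
 \E\Bigl[\frac{\Phi(x^{(K)})-\Phi^*}{N^2T}\Bigr]\le\frac1N+\epsilon
 \qquad\text{for }K\ge N\log\frac1\epsilon .
\]

\section{Discussion}

Both inequalities of Theorem~\ref{main} are equalities in the examples of
Appendix~\ref{app:sharp}. The first example shows that the smallest selection
probability governs the worst case, rather than the largest. In the second,
$\cE$ and $\pi$ are fixed and the exact factor tends to one as the target
varies. Hence no factor $\rho<1$ in Eq.~\eqref{contraction} can, in general, be
independent of the target.

Two further factors come from the same argument. The first is expressed through
a rounding margin, $\lambda$ and $\eta$, in the spirit of \cite{ACPB,YSZ}. Fix
$\eta>0$ and put $L_i=\frac12\Vert\cE_i\Vert^2+\eta$,
$\Vert z\Vert_L^2=\sum_iL_iz_i^2$, and
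\[
 \tilde u_i(x)=x_i-\frac{\partial_i\Phi(x)+\eta x_i}{L_i},\qquad
 \tilde\kappa=1-\max_{x:\,G(x)>0}
 \frac{\Vert\Pi(\tilde u(x))-\tilde u(x)\Vert_L}{\Vert x-\tilde u(x)\Vert_L}.
\]
The second factor needs neither a margin nor a floor.

\begin{prop}\label{variants}
\begin{enumerate}
\item[(a)] We have $\tilde\kappa>0$, and Eq.~\eqref{contraction} holds with
$\rho=1-p_k\tilde\kappa\eta/(\lambda+\eta)$.
\item[(b)] If $\Phi^*=0$ and $\lambda<2\mu$, then Eq.~\eqref{contraction} holds
with $\rho=1-p_k(2-\lambda/\mu)$.
\end{enumerate}
\end{prop}

Part (b) recovers the scaling law of \cite{ACPB} for realizable targets and
well-conditioned reservoirs. If $\lambda\le\frac32\mu$, then
$2N\log(1/\epsilon)$ epochs of uniform selection suffice.

Our bounds have limits. The ratio $R/\gamma$ can be very large.
Equation~\eqref{scaling} is informative only when the initial excess error is
larger than $R$. Finally, Theorem~\ref{main} applies to the greedy rule, but we
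do not claim that $p_k$ is of order $1/N$ for that rule, and we do not explain
its observed advantage.

\section{Conclusion}

The factor in the main theorem of \cite{ACPB} is incorrect, but Boolean CD does
converge exponentially in expectation whenever improving coordinates are
selected with probability bounded away from zero. Comparing single flips with
one simultaneous flip is enough to prove it. Under uniform selection, the
learning time is linear in the number of neurons down to the floor $R$. Below
that floor, it depends on the task.

\appendix

\section{Proof of Theorem \ref{main}}\label{app:main}

Fix a binary $x$, with residual $r=\cT-\frac12\cE(\one+x)$. Flipping coordinate
$i$ adds $x_i\cE_i$ to the residual, so
\begin{equation}\label{flip}
 \delta_i(x)=-2\langle r,x_i\cE_i\rangle-\Vert\cE_i\Vert^2 .
\end{equation}
Let $S$ be the set of coordinates where $x$ differs from a global minimiser,
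and let $v=\sum_{i\in S}x_i\cE_i$. By the definition of $\mu$, we have
$\Vert v\Vert^2\ge\mu|S|$. Since $\Phi^*=\Vert r+v\Vert^2$,
\begin{equation}\label{key}
 \Phi(x)-\Phi^*=-2\langle r,v\rangle-\Vert v\Vert^2
 \le\sum_{i\in S}\bigl(\delta_i(x)+\Vert\cE_i\Vert^2-\mu\bigr)\le G(x)+R .
\end{equation}
An epoch that selects $i$ lowers the error by $\max\{\delta_i(x^{(k)}),0\}$.
Averaging over $i$, and then over the past, gives
\begin{equation}\label{drift}
 \E\bigl[\Phi(x^{(k+1)})\bigr]\le
 \E\bigl[\Phi(x^{(k)})\bigr]-p_k\,\E\bigl[G(x^{(k)})\bigr].
\end{equation}
Inserting Eq.~\eqref{key} into Eq.~\eqref{drift} proves Eq.~\eqref{floor}.

Next, on every trajectory,
\begin{equation}\label{path}
 \Phi(x^{(k)})-\Phi(\bar x)\le(1+R/\gamma)\,G(x^{(k)}).
\end{equation}
Indeed, if $G(x^{(k)})=0$, no further flip is accepted and $x^{(k)}=\bar x$.
Otherwise $G(x^{(k)})\ge\gamma$, and Eq.~\eqref{path} follows from
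Eq.~\eqref{key} and $\Phi(\bar x)\ge\Phi^*$. Inserting Eq.~\eqref{path} into
Eq.~\eqref{drift} proves Eq.~\eqref{contraction} with the factor
\eqref{rho}.\qed

\section{Proof of Proposition \ref{false}}\label{app:false}

\paragraph{(a)} Since $\Pi$ chooses a nearest sign in each coordinate, every
quotient in Eq.~\eqref{kappa} is at most one. Choose $i$ with $\cE_i\ne0$ and
any binary $x$. From $\nabla\Phi(x)=-\cE^tr$ we get
\[
 \bigl|u_i(x)-u_i(x^{[i]})\bigr|=2-\Vert\cE_i\Vert^2/\lambda\in[1,2).
\]
Two signs differ by $0$ or $2$. So, after exchanging $x$ and $x^{[i]}$ if
necessary, $u_i(x)\notin\{-1,1\}$. Let $\pi$ be the point mass at $i$. Take a
binary $x'$ with $x'_i=\Pi(u(x))_i$ and $x'_j=-x_j$ for some $j\ne i$. Then
$x'\ne x=\Pi(x)$ and the quotient equals one. Hence $\kappa=0$.

\paragraph{(b)} Take $\cE=sI_N$ and $\cT=2s\one$ with $s>0$, and select
uniformly. Then $\lambda=s^2$ and
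\begin{equation}\label{diag}
 \Phi(x)-\Phi(\one)=3s^2\,\#\{i:\ x_i=-1\}.
\end{equation}
Thus $\bar x=\one$ almost surely, and each epoch multiplies the expected excess
error by exactly $1-1/N$. Start from any distribution on the vectors with at
least three entries $-1$. The assumptions then hold with $K=2$. At $k=1$, both
expectations in Eq.~\eqref{contraction} are positive, so the inequality fails
for every $\rho\le0$, and in particular for $\rho_{\rm A}=0$. The same is true
if one starts uniformly and conditions on $x^{(1)},x^{(2)}\ne\bar x$.

If $\kappa$ is replaced by a fixed number in $[0,1)$ and $\eta\ge4N$, then
\[
 \rho_{\rm A}\le\kappa\Bigl(1-\frac{s^2(1-\kappa)}{4N^2}\Bigr)\le0
\]
for large $s$, and the inequality fails again. This covers the natural attempts
to repair Eq.~\eqref{kappa}, such as fixing $\pi$ and requiring
$x'\ne\Pi(u(x))$, because $u(x)=(x+3\cdot\one)/2$ does not depend on $s$. It
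also covers $\eta=s^2/2$, the true strong convexity constant of $\Phi$.

The example locates an invalid step in the appendix of \cite{ACPB}. There,
$\sum_i\pi_i(\bar x_i-x_i)\partial_i\Phi(x)$ is bounded above by
$\Phi(\bar x)-\Phi(x)$ minus a nonnegative term. At $x=-\one$, the sum equals
$-4s^2$, whereas $\Phi(\bar x)-\Phi(x)=-3Ns^2$.

\paragraph{(c)} Put $c_i=2N-i$, fix $w_0=0$ and $x_0=-1$, and let
\[
 \Phi=\sum_{i=1}^Nc_i\,(1-w_{i-1}-w_i)^2=\sum_{i:\ x_i=x_{i-1}}c_i .
\]
This corresponds to $\cT_i=\sqrt{c_i}$ and
$(\cE z)_i=\sqrt{c_i}\,(z_{i-1}+z_i)$, with $z_0=0$. We have
$\Vert\cE z\Vert^2\le8N\Vert z\Vert^2$ and $\Vert\cE_N\Vert^2=N$, so
$N\le\lambda\le8N$.

As $c_1>\dots>c_N>0$, flipping coordinate $i$ is beneficial exactly when
$x_i=x_{i-1}$. Selecting $i$ therefore sets $x_i$ to $-x_{i-1}$. The only local
minimiser is the alternating vector with $x_1=1$, and it is almost surely the
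limit $\bar x$. It has error zero, and every other binary vector has error at
least $N$. Also, $\E[\Phi(x^{(0)})]=\frac12\sum_ic_i<N^2$.

We trace $x_N^{(k)}$ backwards in time, as in the duality for the voter model
\cite{HL}. Place a pointer at $N$ and read the $k$ selected coordinates in
reverse order. Lower the pointer by one whenever the coordinate read equals it.
If $J$ is its final position, then $x_N^{(k)}=(-1)^{N-J}x_J^{(0)}$. Each reading
moves the pointer with probability at most $1/N$, so $\E[N-J]\le k/N$. By
Markov's inequality, $\mathbb P(J=0)\le k/N^2\le\frac12$. Since $J$ is
independent of $x^{(0)}$, the sign $x_N^{(k)}$ is uniform given $J\ge1$. Hence
$\mathbb P(x^{(k)}\ne\bar x)\ge\frac14$, and
\[
 \E[\Phi(x^{(k)})]\ge\frac N4>\frac1{4N}\,\E[\Phi(x^{(0)})],
\]
as claimed.\qed

\section{Cases of equality}\label{app:sharp}

For the problem \eqref{diag} we have $R=0$. Fix a selection law $\pi$ with
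positive entries, let $\pi_i$ be its smallest entry, and start at $\one^{[i]}$.
Each epoch multiplies the expected excess error by exactly $1-\pi_i$. So both
bounds of Theorem~\ref{main} are attained, for every $N$ and every such $\pi$.

For an example with $R>0$, let $0<g\le2$ and
\[
 \cE=\begin{pmatrix}1&1\\1&0\\0&1\end{pmatrix},\qquad
 \cT=\begin{pmatrix}0\\2+g/2\\1\end{pmatrix}.
\]
Then $\mu=1$, $R=2$, and $\Phi=\text{const}-(2+g)w_1+2w_1w_2$. This gives
\[
 \begin{array}{c|cccc}
 w&\ (0,0)\ &\ (0,1)\ &\ (1,1)\ &\ (1,0)\ \\ \hline
 \Phi-\Phi^*\ &2+g&2+g&2&0\\
 G&2+g&g&2&0
 \end{array}
\]
and so $\gamma=g$. Start at $w=(0,1)$ and select uniformly. The limit is
$(1,0)$ almost surely, and the first epoch gains $g/2$ on average. The exact
factor at $k=0$ is therefore $1-\frac12\,g/(g+2)$, which is Eq.~\eqref{rho}, and
it tends to one as $g\to0$. Both sides of Eq.~\eqref{floor} equal $g/2$. For
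$g=0$, the start is a local minimiser with error exactly $\Phi^*+R$, so the
floor is attained as well.

\section{Proof of Proposition \ref{variants}}

By the last paragraph of Appendix~\ref{app:main}, Eq.~\eqref{contraction} holds
with $\rho=1-p_k\theta$ for any $\theta>0$ such that
$G(x)\ge\theta(\Phi(x)-\Phi^*)$ whenever $G(x)>0$. Fix such an $x$.

\paragraph{(a)} Let $h=\nabla\Phi(x)+\eta x$ and $\tilde u=\tilde u(x)$.
Equation~\eqref{flip} gives $\delta_i(x)=2x_ih_i-2L_i=-2L_ix_i\tilde u_i$.
Therefore
\[
 \Vert x-\tilde u\Vert_L^2-\Vert\Pi(\tilde u)-\tilde u\Vert_L^2
 =\sum_i2L_i\bigl(|\tilde u_i|-x_i\tilde u_i\bigr)=2G(x).
\]
Each of the finitely many quotients defining $\tilde\kappa$ thus lies in
$[0,1)$, so $\tilde\kappa>0$. Their squares are at most $1-\tilde\kappa$, whence
\[
 2G(x)\ge\tilde\kappa\,\Vert x-\tilde u\Vert_L^2
 =\tilde\kappa\sum_i\frac{h_i^2}{L_i}
 \ge\frac{\tilde\kappa\,\Vert h\Vert^2}{\lambda+\eta}.
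\]
The function $\Phi+\frac\eta2\Vert\cdot\Vert^2$ is $\eta$-strongly convex and
differs from $\Phi$ by a constant on the cube. For a global binary minimiser
$x^*$, it follows that
\[
 \Phi(x)-\Phi^*\le\langle h,x-x^*\rangle-\frac\eta2\Vert x-x^*\Vert^2
 \le\frac{\Vert h\Vert^2}{2\eta}.
\]
So we may take $\theta=\tilde\kappa\eta/(\lambda+\eta)$.

\paragraph{(b)} In the notation of Appendix~\ref{app:main}, $\Phi^*=0$ means
$r=-v$, so $\Phi(x)\ge\mu|S|$. The first inequality in Eq.~\eqref{key} then
gives
\[
 \Phi(x)\le G(x)+(\lambda-\mu)|S|\le G(x)+(\lambda/\mu-1)\,\Phi(x).
\]
So we may take $\theta=2-\lambda/\mu$.\qed

\end{document}
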